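\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\rk}{\operatorname{rk}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{The probabilistic rank rule and its doubly logarithmic average rank in uniform markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies markets with $n$ agents and $n$ objects of unit quota, in which preferences are independent, uniformly random and reported truthfully. Immediate acceptance is known to have expected average rank asymptotic to $\log n$ whenever priorities are drawn independently of preferences. We prove that its fractional version, the \emph{probabilistic rank rule (PR rule)}, has expected average rank asymptotic to $(\log\log n)/(\log 2-\frac12)$. Truth-telling is an ordinal Bayesian equilibrium of the PR rule in these markets. We also prove that the order $\log\log n$ cannot be improved by any sd-rank-fair rule that is \emph{stepwise}, meaning that it fixes the shares of $k^{th}$ choices from the first $k$ choices alone.
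\newline\newline
\textbf{\emph{Keywords}}: Random assignment; Probabilistic rank rule; Immediate acceptance; Average rank; Random markets
\newline\newline
\textbf{\emph{JEL classification}}: C78; D47; D61
\end{abstract}

\section{Introduction}

The Boston mechanism, documented by \cite{AS}, is designed to place agents high on their own lists. With $n$ agents, $n$ objects and a priority order at each object, its \textbf{immediate acceptance algorithm} runs as follows:

\emph{Step $1$}, all agents go to their first choices, and every object that is visited keeps its visitor of highest priority for good.

\emph{Step $k(\geqslant 2)$}, the unassigned agents go to their $k^{th}$ choices, and every vacant object that is visited keeps its visitor of highest priority for good.

In large markets the algorithm gains surprisingly little. When preferences are uniformly random, its expected average rank is asymptotic to $\log n$ for all fixed priorities \citep{Ortega}. Serial dictatorship and deferred acceptance, which are strategy-proof, achieve the same. Drawing the priorities by lottery therefore does not help.

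\cite{CHJ} observe that such a lottery wastes efficiency, and suggest that the loss may be severe. They study instead the \textbf{probabilistic rank rule (PR rule)}, which follows the same steps but divides probability shares of each object among its applicants. They characterize this rule by two axioms, sd-rank-fairness and equal-rank envy-freeness. This leaves open how much the PR rule gains. The present paper answers the question for balanced markets with unit quotas and independent, uniformly random preferences.

Our main result (Theorem 1) is that the expected average rank of the PR rule in these markets is
\[
(1+o(1))\,\frac{\log\log n}{\log 2-\frac12}.
\]
Every PR assignment is a lottery over outcomes of immediate acceptance. Thus a change in the lottery alone reduces the average rank from order $\log n$ to order $\log\log n$. The result assumes truthful reports, and these form an ordinal Bayesian equilibrium in the same markets (Proposition 2).

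The reason for the gain is the following. When an agent with unmet demand $d$ finds an object with remaining supply $s$, only the difference $|d-s|$ survives. The unassigned mass thus breaks into ever smaller pieces, and mass that is spread thinly is matched quickly. We show that the sizes of the pieces become exponentially distributed. In the long run, each unit added to the average rank divides their scale by $e^{\log 2-1/2}$, and the market clears when the scale is of order $1/\log n$. The main difficulty is arithmetic: pieces of equal size cancel without shrinking, and the PR rule starts from fractions with small denominators.

Finally, we show that the order $\log\log n$ is optimal among sd-rank-fair rules that, like immediate acceptance, settle each step without looking at later choices (Theorem 2).

\subsection{Literature review}

The PR rule also appears in a remark of \cite{Bog}, and is often called the fractional Boston rule. Its literature is mainly axiomatic. \cite{KU} characterize immediate acceptance, \cite{CHJ} characterize the PR rule, and \cite{RF} and \cite{Guo} study which fairness and incentive properties are compatible with favoring higher ranks.

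In uniform markets, average ranks of order $\log n$ go back to \cite{Wilson} and \cite{Pittel} for deferred acceptance and to \cite{Knuth} for serial dictatorship. \cite{Nikzad} and \cite{OK} show that rank-minimizing assignments have bounded expected average rank. The closest papers to ours are \cite{PW}, on the limiting share of each fixed rank under immediate acceptance, and \cite{Ortega}, on its expected average rank. Both treat whole objects, so the size of the pieces plays no role there.

Our incentive argument follows \cite{FN}. Reactions in which two clusters leave only their difference have been studied through rate equations in physics; see the references in \cite{BK}. We use the Efron--Stein, Harris and bounded differences inequalities \citep{BLM}, negative association \citep{DR}, a variant of the classical size-bias identity for compound Poisson sums, and a theorem of \cite{LR}.

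\section{The model}

There is a set $N$ of $n$ \textbf{agents} and a set $A$ of $n$ \textbf{objects}, each with quota one. Agent $i$ has a strict preference $P_i$, and $P_i(a)\in\{1,\dots,n\}$ is the \textbf{rank} she gives to $a$. A \textbf{rule} $\varphi$ maps each profile $P$ to a doubly stochastic matrix $\varphi(P)$. Its \textbf{average rank} is
\[
\rk(\varphi)=\frac1n\sum_{i\in N}\sum_{a\in A}P_i(a)\varphi_{ia}(P).
\]
In the \textbf{uniform market} the $P_i$ are independent and uniformly distributed. We write $\PP$ and $\EE$ for this randomness, and $\F_k$ for the $\sigma$-field generated by the first $k$ choices of all agents.

\begin{Definition}
A rule $\varphi$ is \textbf{sd-rank-fair} if, whenever $\varphi_{ia}(P)>0$ and $P_j(a)<P_i(a)$, agent $j$ has no share of any object that she ranks below $a$.\footnote{The definition in \cite{CHJ} also includes non-wastefulness, which is automatic in a balanced market.}
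\end{Definition}

\begin{Definition}
A rule is \textbf{stepwise} if, for each $k$, the agents' shares of their $k^{th}$ choices depend only on the first $k$ choices of all agents.
\end{Definition}

The \textbf{residual} of an agent after Step $k$ is one minus her shares of her first $k$ choices. The residual of an object is one minus the shares of it held by agents who rank it $k^{th}$ or better. An agent or object is \textbf{active} if its residual is positive. Let $\alpha_k$ and $\beta_k$ be the numbers of active agents and objects. Agents and objects have the same total residual, denoted $nM_k$, and
\begin{equation}\label{rank}
\rk(\varphi)=\sum_{k=0}^{n-1}M_k .
\end{equation}
We say that at Step $k+1$ each active agent \textbf{applies} to her $(k+1)^{th}$ choice.

Under an sd-rank-fair rule, if an agent is active after Step $k$, then her first $k$ choices are inactive. Hence an object with residual $s$, whose applicants have total residual $\Delta$, gives away $\min(s,\Delta)$. Suppose that the rule is also stepwise. Then, given $\F_k$, the active agents apply independently, and each applies to any given active object with probability
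\[
u=u_k=\frac1{n-k}.
\]

Logarithms are natural and $n$ is large. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $n$, the step, the profile or the rule. We write $x\pm w$ for the interval $[x-w,x+w]$, and $f\asymp g$ for $cg\le f\le Cg$.

\section{Average rank of the random immediate acceptance rule}

Immediate acceptance with fixed priorities is stepwise and sd-rank-fair, and all its residuals are $0$ or $1$. Theorem 1 of \cite{Ortega} states that its expected average rank in the uniform market is $(1+o(1))\log n$ for every sequence of priority profiles. The same then holds for every lottery over priorities that is independent of preferences. This includes the \textbf{random immediate acceptance rule (RIA rule)}, which draws one common priority order uniformly.

No stepwise sd-rank-fair rule does worse than order $\log n$, and the bound improves when the residuals are small.

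\begin{Proposition}\label{end}
Let $\varphi$ be stepwise and sd-rank-fair, let $\tau$ be a stopping time, and let $\delta\in(0,1]$. If $X$ agents and objects have residual above $\delta$ after Step $\tau$, then
\[
\EE\Big[\sum_{k\ge\tau}M_k\,\Big|\,\F_\tau\Big]\le 16\delta\log(1+nM_\tau)+16\log(2X+2)+1 .
\]
In particular, $\EE\rk(\varphi)\le C\log n$ and $\EE[\rk(\varphi)^2]\le C\log^2n$.
\end{Proposition}

\begin{proof}
Put $m=nM_k$. Suppose that residuals of size at most $\delta$ add up to at least $m/2$, both among agents and among objects. An object with residual $s\le\delta$ gives away at least $s\big(1-\prod_i(1-d_i/\delta)\big)$, where the product runs over its applicants with residuals $d_i\le\delta$. Since $m/2\le\delta n$, the mean of this amount is at least $s(1-e^{-m/(2\delta n)})\ge sm/(4\delta n)$. So $m$ falls by at least $m^2/(8\delta n)$ in expectation. If $m\ge1$, concavity shows that $\log(1+m)$ falls by at least $M_k/(16\delta)$ in expectation.

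This applies as long as $m\ge2X+1$, and gives the first term. With $1$ in place of $\delta$ it applies while $1\le m<2X+1$, and gives the second. Steps with $m<1$ contribute at most $1$. For the last claims take $\delta=1$ and use $\rk(\varphi)^2\le2\sum_jM_j\sum_{k\ge j}M_k$.
\end{proof}

\section{The probabilistic rank rule}

At each step of the \textbf{PR rule} $\varphi^{pr}$, the applicants to an object receive equal amounts of it, as large as its residual permits, except that nobody receives more than her own residual. The rule is stepwise and sd-rank-fair. Equivalently, an applicant with residual $d$ receives $\min(d,z)$, where her \textbf{PR offer} $z\ge0$ solves
\begin{equation}\label{offer}
z+\sum_j\min(d_j,z)=s .
\end{equation}
Here $s$ is the residual of the object and the $d_j$ are the residuals of her \textbf{rivals}, the other applicants to it.

\begin{example}
Three agents share one first choice and two agents share another, so their residuals are $2/3$ and $1/2$. At Step 2, one of the latter is the only applicant to an untouched object $a$, and leaves $1/2$ of it. At Step 3, an agent who still has residual $2/3$ is the only applicant to $a$, and is left with $1/6$. Each of these meetings removes one party and leaves a smaller piece. Under immediate acceptance a meeting removes both parties.
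\end{example}

\textbf{Remark:} Write $\varphi^{pr}(P)$ as a lottery over matchings. If one of them gives $a$ to $i$, sd-rank-fairness implies that it gives a better object than $a$ to every agent who ranks $a$ higher than $i$ does. So the matching is the outcome of immediate acceptance when each object gives top priority to its recipient. The PR rule is thus immediate acceptance with a lottery that depends on the reports.

The PR rule is not strategy-proof \citep{CHJ}. In the uniform market, however, truth-telling is an ordinal Bayesian equilibrium.

\begin{Proposition}
In the uniform market, suppose that the other agents report truthfully. Then an agent's expected PR allocation under her true preference weakly stochastically dominates her expected PR allocation under any other report.
\end{Proposition}

\begin{proof}
By symmetry among objects, her expected share $p_k$ of her reported $k^{th}$ choice does not depend on her report. It suffices to show that $p_k\ge p_{k+1}$. Fix all reports, and let $b$ be her $(k+1)^{th}$ choice. Let $d$ and $s$ be the residuals of the agent and of $b$ after Step $k-1$, and let $\Delta$ be the total residual of the others who apply to $b$ at Step $k$. Her share of $b$ is at most $\min(d,(s-\Delta)^+)$. If she swaps her $k^{th}$ and $(k+1)^{th}$ choices, it is at least this amount, by \eqref{offer}.
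\end{proof}

\section{A comparison variable}

In this section $\varphi$ is any stepwise sd-rank-fair rule. We consider only steps $k\le\bar k=\lfloor n/\log n\rfloor$, so that $1\le nu=1+o(1)$ and $(1-u)^n\ge1/3$. After Step 1 every object has residual $0$ or $1$, and $M_1$ is the fraction of objects that nobody ranks first. By bounded differences, the event $\Omega_1=\{1/4\le M_1\le1/2\}$ fails with exponentially small probability. We work on $\Omega_1$.

We call $\sigma\in\{N,A\}$ a \textbf{side} and write $\sigma'$ for the other side. The superscript $\sigma$ is omitted when the side is fixed. Besides the PR offer we use the \textbf{full offer}, which is the object's residual, and the \textbf{lone offer}, which is that residual if there are no rivals and $0$ otherwise. All three agree when there are no rivals, and none increases when a rival is added. Fix one of them.

\begin{Definition}
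Given the profile, let $R_1^\sigma$ be the residual after Step 1 of a uniformly drawn member of $\sigma$. The \textbf{comparison variable} $R^\sigma_{k+1}$ is $R^\sigma_k$ minus the following \textbf{jumps} of Step $k+1$.

$(i)$ For $\sigma=A$, there is one jump for each agent active after Step $k$. It equals her residual with probability $u_k$, and $0$ otherwise.

$(ii)$ For $\sigma=N$, there is one jump. It is distributed as the offer to one additional applicant when Step $k+1$ is drawn afresh from the state after Step $k$.

All jumps and $R_1^\sigma$ are independent.
\end{Definition}

We write $\Pr$ and $\E$ for this auxiliary randomness. With probability at least $1/3$, all jumps of a given step are zero. Let $S_k=R_1-R_k$, and let $U_k(x)$ be the number of members of the side with residual above $x$ after Step $k$. Put
\[
G_k(x)=\Pr(R_k>x),\qquad Q_k(y)=\E(R_k-y)^+,\qquad \mu_k(dx)=\sum_Z x\Pr(Z\in dx),
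\]
where $Z$ runs over the jumps of $R_k$.

We first show that $nG_k$ tracks $U_k$. Let $\psi(a,b)=a\log(a/b)-a+b$, with $\psi(0,b)=b$, and recall that $\psi(a,b)\ge(\sqrt a-\sqrt b)^2$. The functions $\psi_+=\psi\mathbf 1_{a>b}$ and $\psi_-=\psi\mathbf 1_{a<b}$ are jointly convex. Put
\[
D_k^\pm=\int_0^1\psi_\pm\big(U_k(x),nG_k(x)\big)\,dx,\qquad D_k=D_k^++D_k^- .
\]
These are finite, because $U_k\le U_1=nG_1\le3^{k-1}nG_k$.

For a member with residual $r>0$ after Step $k$, let $\xi$ be its offer at Step $k+1$ if it is an agent, and its $\Delta$ if it is an object. For $x\in[-1,1]$, let $Y_k(x)$ count the active members with $r>x\ge r-\xi$, and let $\bar Y_k(x)=\EE[Y_k(x)\mid\F_k]$.

\begin{Proposition}\label{track}
$(i)$ $\operatorname{Var}(Y_k(x)\mid\F_k)\le4\bar Y_k(x)$.

$(ii)$ For every stopping time $1\le\tau\le\bar k$, we have $\EE[D^\pm_\tau;\Omega_1]\le C\log n$ in the following cases: for objects, with both signs; for agents under the PR rule with PR offers, with both signs; for agents with lone offers, with sign $+$; and for agents with full offers, with sign $-$.
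\end{Proposition}

\begin{proof}
Part $(i)$: Condition on $\F_k$. The indicators of applications are negatively associated. For objects, $Y$ is a sum of indicators that are increasing functions of disjoint sets of them, so its variance is at most $\bar Y$.

For agents, let $Y^j$ be the count when agent $j$ is deleted, and let $Y^j_a$ be the part of it that applies to $a$. Let $I_j$ indicate that $j$ is counted in $Y$, and let $a(j)$ be her choice. Then $(Y-Y^j)^2\le I_j+(Y^j_{a(j)})^2$. Being counted is a decreasing event in the set of one's rivals, so Harris's inequality gives $\EE(Y_a^j)^2\le(1+nu)\EE Y_a^j$. Also $\EE Y^j\le\bar Y/(1-u)$, since $j$ meets a given applicant to an active object with probability $u$. The Efron--Stein inequality now gives
\[
\operatorname{Var}Y\le\sum_j\EE(Y-Y^j)^2\le\bar Y+\frac{nu(1+nu)}{1-u}\bar Y\le4\bar Y .
\]

Part $(ii)$: Let $\widetilde Z$ be the sum of the jumps of Step $k+1$. Fix $x\ge0$ and put
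\[
U=U_k(x),\qquad a=U-\bar Y_k(x),\qquad a'=\E U_k(x+\widetilde Z),\qquad b=nG_{k+1}(x)=n\E G_k(x+\widetilde Z).
\]
By Jensen's inequality, $\int_0^1\psi_\pm(a',b)\,dx\le D_k^\pm$. If $U=0$, then $U_{k+1}(x)=a'=0$.

Suppose that $U\ge1$. Then $a\ge U/3$. For objects, $a'=a$. For agents, the additional applicant differs from a given active agent only in having that agent as one more possible rival, so $0\le a'-a\le u\bar Y$. The function $\psi_+$ increases and $\psi_-$ decreases in the first argument. Hence, in each listed case, $\psi_\pm(U_{k+1}(x),b)\le\psi_\pm(U-Y,b)$.

The differences $\EE[\psi_\pm(U-Y,b)\mid\F_k]-\psi_\pm(a,b)$ are nonnegative for both signs. By $\log t\le t-1$, their sum is
\[
\EE\Big[(U-Y)\log\frac{U-Y}{a}\,\Big|\,\F_k\Big]\le\frac{\operatorname{Var}(Y\mid\F_k)}{a}\le\frac{12\bar Y}{U}.
\]
The slope of $\psi_\pm(\cdot,b)$ on $[1/3,n]$ is at least $-\log(3n)$. Therefore
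\[
\EE[\psi_\pm(U_{k+1}(x),b)\mid\F_k]\le\psi_\pm(a',b)+u\bar Y\log(3n)+12\bar Y/U .
\]
An applicant has no rivals with probability at least $1/3$, so $\bar Y\le3\EE[U_k(x)-U_{k+1}(x)\mid\F_k]$ in all cases. Finally, $\sum_k(U_k-U_{k+1})\le n$ and $\sum_k(U_k-U_{k+1})/U_k\le1+\log n$. Integrate over $x$, sum over $k<\tau$, and use $D_1=0$.
\end{proof}

The next two propositions concern the comparison variable at a fixed step, whose index we omit.

\begin{Proposition}\label{renew}
$(i)$ For every nondecreasing $f\ge0$,
\[
\int\E f(R-x)\mu(dx)\le\E[Sf(R)]\le\sum_Z\frac{\int x\E f(R-x)\Pr(Z\in dx)}{\Pr(Z=0)}\le3\int\E f(R-x)\mu(dx).
\]

$(ii)$ If $\mu((0,\ell])\ge4$, then $Q(0)\le4\cdot2^{-1/\ell}$ and $Q(y)\le2^{1-y/\ell}Q(0)$ for $y\ge0$.

$(iii)$ Suppose that $\mu((0,z])\le1/24$, and let $\nu=\int_{x>z}\mu(dx)/x$. Then $G(0)\le8(1+3\nu)Q(0)$. On side $A$, also $Q(0)\ge e^{-2\nu}/10$.
\end{Proposition}

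\begin{proof}
Part $(i)$: The variable $R+Z$ is independent of $Z$, so $\E[Zf(R)]=\int x\E f(R+Z-x)\Pr(Z\in dx)$. Moreover, $\E f(R+Z-x)$ lies between $\E f(R-x)$ and $\E f(R-x)/\Pr(Z=0)$. Sum over $Z$.

Part $(ii)$: Take $f(r)=(r-y)^+$ with $y\ge-1$. Since $S\le2$ when $R>y$, part $(i)$ gives $4Q(y+\ell)\le2Q(y)$. Iterate, and use $Q(-1)\le2$.

Part $(iii)$: By Harris's inequality, $\E[R_1;R>0]\ge M_1G(0)\ge G(0)/4$. By part $(i)$ and $G(x)\le Q(0)/x$,
\[
\E[R_1;R>0]=Q(0)+\E[S;R>0]\le Q(0)+G(0)/8+3\nu Q(0).
\]
This proves the first claim. On side $A$, we have $R_1=1$ with probability at least $1/4$, and no jump exceeds $z$ with probability at least $e^{-2\nu}$. Given these events, $S$ has mean at most $1/12$, so $R\ge1/2$ with probability at least $5/6$.
\end{proof}

Given $\delta>0$, call $\delta\Pr(R\in I)/Q(0)$ the \textbf{level} of an interval $I$. The next proposition moves level downward by the size of one jump.

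\begin{Proposition}\label{insert}
Let $I\subset[\delta,\infty)$ have level at least $b$, let $J\subset(0,\infty)$ be an interval, and let $p\le b/12$. Suppose that $\sum\Pr(Z\in J)\ge p$, where the sum runs over some jumps with $\Pr(Z>\delta)\le b/12$. Then $I-J+[0,\delta]$ has level at least $pb/2$.
\end{Proposition}

\begin{proof}
When one of these jumps falls in $J$, mark it by an independent coin, chosen so that the probabilities of being marked sum to $p$. If an event $E$ is determined by one jump $Z$ and its mark, then
\[
\Pr(E,\,R\ge\delta)\le\Pr(E)\Pr(R+Z\ge\delta)\le3\Pr(E)\,Q(0)/\delta .
\]
So, for each of our jumps $Z$, the event that $R\in I$, $Z\le\delta$ and nothing is marked has probability at least $(b/2)Q(0)/\delta$. It is contained in the event $E_Z$ that $R+Z\in I+[0,\delta]$ and no other jump is marked. Now $E_Z$ is independent of $Z$ and its mark. The events $E_Z\cap\{Z\text{ is marked}\}$ are disjoint, and each implies $R\in I-J+[0,\delta]$.
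\end{proof}

\section{Residuals under the PR rule}

We now take the PR rule and PR offers. In view of \eqref{rank}, we measure time by the contribution to the average rank. The \textbf{duration} of a set $T$ of steps is $\sum_{k\in T}M_k$, and
\[
t_k=\sum_{j=1}^{k-1}M_j .
\]

\begin{Proposition}\label{good}
There is an event $\Omega\subset\Omega_1$ of probability $1-O(\log^{-2}n)$ on which the following hold.

$(i)$ $D_k^\sigma\le\log^3n$ for both sides and all $k\le\bar k$.

$(ii)$ $(\alpha_k+\beta_k)t_k\le18n$ for all $k\le\bar k$.

$(iii)$ For $2\le m\le\log\log n$, at least $n/(3\,m!)$ agents have residual $1-1/m$ after Step 1.

$(iv)$ For $0\le m\le3\log\log n$ and every multiple $\eta\in(0,1/4]$ of $2^{-m-2}$, at least $ne^{-C(m+1)^2}$ agents have residual $\eta$ after Step $2m+2$.
\end{Proposition}

\begin{proof}
Part $(i)$ follows from Proposition \ref{track} and Markov's inequality at the first violation.

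Part $(ii)$: A member is counted in $Y_k(x)$ for at most one $k$. By Proposition \ref{track}$(i)$, the martingale sum $\sum_k(\bar Y_k(x)-Y_k(x))$ thus has second moment at most $4n$. Hence $\sum_k\int_{-1}^1\bar Y_k(x)dx\le3n$ on each side, with probability $1-O(1/n)$. Each active member contributes at least $\EE[\min(\xi,1)\mid\F_k]\ge M_k/3$ to the integral. It remains to note that $\alpha_k$ and $\beta_k$ are nonincreasing.

Part $(iii)$: The expected number of these agents is $(1+o(1))ne^{-1}/(m-1)!$. Apply bounded differences.

Part $(iv)$: Call an object \emph{fresh} if nobody has applied to it. Call an agent a \emph{helper} if her residual after Step 1 is $3/4$ or $7/8$ and she has since applied only to inactive objects. Each keeps this status in a given step with probability at least $1/3$. For $\eta\in(0,1/4]$, consider three patterns, in which the object has no other applicants.
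\begin{itemize}
\item An agent with residual $1/2+\eta$ applies to a fresh object, and leaves $1/2-\eta$ of it.
\item Two helpers of the same kind apply to an object with residual $1/2-\eta$. Each is left with $1/2+\eta'$, where $\eta'=\eta/2$ or $\eta'=\eta/2+1/8$ according to the kind.
\item An agent with residual $1/2+\eta$ and a helper apply to a fresh object. The former is left with $\eta$.
\end{itemize}
Start from $\eta=1/4$, use the first two patterns $m$ times, and then use the third. This produces every value in $(iv)$ after Step $2m+2$.

Suppose that so far all counts of fresh objects, helpers and patterns have been at least $3/4$ of their conditional means. Then at least $cn4^{-k}$ fresh objects and helpers of each kind remain after Step $k$. A pattern at that step multiplies the count it starts from by at least $c16^{-k}$. This gives the stated bound, and shows that each next conditional mean is $n^{1-o(1)}$. One application changes a count by at most $2$, and there are $(\log n)^{O(1)}$ counts. By bounded differences, the supposition ever fails with probability $o(1/n)$.
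\end{proof}

Put $L=\exp((\log\log n)^4)$ and $\eps=\exp(-(\log\log n)^3)$. Let $\kappa$ be the first step $k\ge1$ with $nM_k<L$ or $k=\bar k$. \emph{For the rest of this section the profile lies in $\Omega$, and all steps are at most $\kappa$.}

Proposition \ref{good}$(i)$ gives $\|\sqrt{U_k}-\sqrt{nG_k}\|_2\le\log^{3/2}n$. Since $Q_\kappa(0)\ge Q_{\kappa-1}(0)/3$, it follows that $nM_\kappa\ge L/4$. The Cauchy--Schwarz inequality then gives $\int_0^1|U_k-nG_k|\le\eps nM_k$. So, for each side and every $1$-Lipschitz $f$ with $f(0)=0$,
\begin{equation}\label{close}
\Big|\frac1n\sum_rf(r)-\E f(R_k^+)\Big|\le\eps M_k ,
\end{equation}
where $r$ runs over the residuals of the side. In particular $|Q_k(0)-M_k|\le\eps M_k$.

Let $\rho_k^\sigma$ be the probability measure that gives mass $r/(nM_k)$ to each residual $r$ of side $\sigma$. Since $r\mathbf 1_{r>y}\le2(r-y/2)^+$, Proposition \ref{renew}$(ii)$ and \eqref{close} show that
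\begin{equation}\label{upper}
\mu_k^\sigma((0,\ell])\ge4\quad\Longrightarrow\quad M_k\le5\cdot2^{-1/\ell}\ \text{ and }\ \rho_k^\sigma((y,\infty))\le5\cdot2^{-y/(2\ell)}+2\eps .
\end{equation}
In that case $\rho_k^\sigma((0,12\ell])\ge0.9$.

Define $\omega_k^\sigma$ by $\mu_{k+1}^\sigma-\mu_k^\sigma=M_k\omega_k^\sigma$. Then $\omega_k^A=nu\rho_k^N$. A PR offer lies between $s/K$ and $s$, where the number $K$ of applicants is distributed as $1+\mathrm{Binomial}(\alpha_k,u)$. Hence, on both sides,
\begin{equation}\label{omega}
\omega_k^\sigma\ge(1-u)^{\alpha_k}\rho_k^{\sigma'}\ge\tfrac13\rho_k^{\sigma'},\qquad
\omega_k^\sigma((0,1])\le nu\le2,\qquad
\omega_k^\sigma((0,x])\le2\E\rho_k^{\sigma'}((0,Kx]).
\end{equation}

The next proposition resolves the arithmetic difficulty. It says that the residuals cannot stay at one scale without producing smaller ones. The proof passes the rare residuals of Proposition \ref{good}$(iv)$ back and forth between the two sides, and each passage makes them more frequent.

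\begin{Proposition}\label{spread}
For each $\theta\in(0,1/4]$ there are $c(\theta)>0$ and $k(\theta)$ such that the following holds for large $n$. Let $1/(2\log n)\le\ell\le1$. Call Step $k$ \textbf{regular} if $M_k\le\ell^2/\theta$ and $\rho_k^\sigma([\theta\ell,\ell])\ge\theta$ for both sides. If $k\ge k(\theta)$ is regular, and earlier regular steps have duration at least $1$, then $\rho_k^A((0,\theta\ell])\ge c(\theta)$.
\end{Proposition}

\begin{proof}
Constants in this proof may depend on $\theta$. The \emph{weight} of an interval $J\subset(0,\infty)$ for side $\sigma$ at Step $k$ is $\sum\Pr(Z\in J)$, summed over the jumps of $R_k^\sigma$ with $\E Z\le2\ell^2/\theta$. All jumps of side $A$ qualify. We use three facts.

(a) If $k$ is regular, then Step $k+1$ raises the weight of $J$ for $\sigma$ by at least one third of the fraction of $\sigma'$ with residual in $J$ after Step $k$.

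(b) If $x\pm w\subset[2\delta,\infty)$ has level at least $b\ge4\eps$, then a fraction at least $bM_k/(2\delta)$ of the side has residual in $x\pm(w+\delta)$. This is \eqref{close} for a trapezoidal $f$ of height $\delta$.

(c) Let $\delta\le\theta\ell/4$, with $\eps=o((\delta/\ell)^2)$. Cover $[\theta\ell,\ell]$ by at most $\ell/\delta$ intervals $x\pm\delta$ centered in it. At a regular step, on each side, one of them has $\rho_k$-mass at least $\theta\delta/\ell$. By \eqref{close} again, $x\pm2\delta$ then has level at least $\theta(\delta/\ell)^2/4$.

\textbf{Claim.} At the step $k$ of the statement, $J^*=\theta\ell/4\pm\theta^2\ell/50$ has weight at least $c$ for side $A$.

If $\ell$ is at least a constant $\ell_0(\theta)$, the claim follows from Proposition \ref{good}$(iv)$ with a fixed $m$. So let $\ell$ be small, and put
\[
H=\lceil\log(1/\ell)\rceil,\qquad\delta=\ell H^{-10},\qquad g=2H^3 .
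\]
Among the earlier regular steps, a set of duration at least $H^{-20}$ shares the same two centers $x_N,x_A$ in (c). Since $M_j\le\ell^2/\theta$ at these steps, this set contains consecutive blocks $T_0,\dots,T_g$, each of duration at least $H^{-24}$. Let $h=\min(x_N,x_A)$. If $x_\sigma>h$, then $x_{\sigma'}=h$. By (a), after $T_0$ the interval $h\pm\delta$ then has weight at least $cH^{-34}/\ell\ge1$ for $\sigma$.

Let $\sigma_i=A$ for odd $i$ and $\sigma_i=N$ for even $i$. Consider points $z_0,\dots,z_g\in[0,h)$ with
\[
z_i\equiv x_{\sigma_i}-z_{i-1}\pmod h .
\]
Modulo $h$, each $z_i$ equals a constant plus or minus $z_g$. Requiring $z_i\ge\ell H^{-5}$ for all $i$ therefore excludes a set of values of $z_g$ of measure at most $3\ell H^{-2}$. Choose an admissible $z_g$ within $2\ell H^{-2}$ of $\theta\ell/4$. Put $w_i=(i+1)H\delta\le3\ell H^{-6}$ and $J_i=z_i\pm w_i$. We show by induction that, after $T_i$, the weight of $J_i$ for $\sigma_{i+1}$ is at least
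\[
p_i=\min(1,2^ie^{-C_0H^2}),
\]
for a suitable constant $C_0$.

For $i=0$, use Proposition \ref{good}$(iv)$ with $m=2H$. Indeed $2^{-2H}\le w_0$, and $T_0$ has more than $4H+3$ steps.

Let $i\ge1$ and $\sigma=\sigma_i$, and fix a step $j\in T_i$. We have $z_i=x_\sigma-mh-z_{i-1}$ for an integer $0\le m\le1/\theta$, and $m=0$ if $x_\sigma=h$. Start from $x_\sigma\pm2\delta$, which has level at least $H^{-21}$. Apply Proposition \ref{insert} $m$ times with $J=h\pm\delta$ and $p=b/12$. Each application replaces the bound $b$ on the level by $b^2/24$, so the level stays above $H^{-C}$. Apply the proposition once more with $J=J_{i-1}$ and $p=\min(p_{i-1},b/12)$. These applications are allowed for two reasons. The jumps counted in a weight satisfy $\Pr(Z>\delta)\le2\ell H^{10}/\theta$, which is below any fixed power of $1/H$. And all intervals have centers at least $\ell H^{-5}$ and half-widths at most $w_i$.

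We obtain level at least $p_{i-1}H^{-C}$ for $z_i\pm(w_{i-1}+(3+2m)\delta)$. This level is much larger than $\eps$, since $H\le\log\log n+2$. By (b), a fraction at least $p_{i-1}H^{-C}M_j/\ell$ of side $\sigma$ has residual in $J_i$. Sum over $j\in T_i$ and use (a). The weight of $J_i$ for $\sigma_{i+1}$ is at least $p_{i-1}H^{-C}/\ell\ge2p_{i-1}$, which completes the induction. Since $p_g=1$, $\sigma_{g+1}=A$ and $J_g\subset J^*$, the claim follows.

Now put $\delta=\theta^2\ell/50$. By (c), some $x\pm2\delta$ with $x\in[\theta\ell,\ell]$ has level at least $c$ on side $A$ at Step $k$. Choose $m\le4/\theta$ with $x-m\theta\ell/4\in(\theta\ell/4,\theta\ell/2]$. Every jump of side $A$ has $\Pr(Z>\delta)\le u$. So we may apply Proposition \ref{insert} $m$ times with $J^*$, and then use (b). The half-width grows to at most $(3+2m)\delta\le0.18\,\theta\ell$. Hence a fraction at least $cM_k/\ell$ of the objects has residual in $[0.07\,\theta\ell,\theta\ell]$, as required.
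\end{proof}

\begin{Definition}
The \textbf{scale} $\ell_k$ is the least $\ell\in(0,1]$ such that $\mu_k^\sigma((0,\ell])\ge4$ for some side $\sigma$. If there is none, $\ell_k=1$.
\end{Definition}

The scale is nonincreasing. By \eqref{upper} and $M_k\ge1/n$, it is at least $1/(2\log n)$. We next show that it falls geometrically in time and describes both sides.

\begin{Proposition}\label{scale}
For $j\le k$, both sides and all $x>0$, the following hold.

$(i)$ $\ell_k\le Ce^{-c(t_k-t_j)}\ell_j$ and $\mu_k((0,x])\le C+C\log^+(x/\ell_k)$.

$(ii)$ $\rho_k((0,x])$ and $\omega_k((0,x])$ are at most $Cx/\ell_k+2\eps$, and $\mu_k((0,x])\le Cx/\ell_k+o(1)$.

$(iii)$ $\ell_k\ge ce^{-C(t_k-t_j)}\ell_j$. If $t_k\ge15$, then $\mu_k((0,C\ell_k])\ge4$.

$(iv)$ $nM_\kappa<L$, $\ell_\kappa\asymp1/\log n$ and $t_\kappa\asymp\log\log n$.
\end{Proposition}

\begin{proof}
We first note that
\begin{equation}\label{both}
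t_i-t_j\ge14\quad\Longrightarrow\quad\mu_i^\sigma((0,12\ell_j])\ge4\ \text{ for both sides}.
\end{equation}
Indeed, from Step $j$ on, one side has $\rho((0,12\ell_j])\ge0.9$ by \eqref{upper}. By \eqref{omega}, the other side then gains at least $14\cdot0.9/3>4$. If $\ell_j=1$, this applies to both sides.

Part $(i)$: Put $\ell=\ell_j$ and suppose that $\ell_k>\ell/2$. By \eqref{omega},
\begin{equation}\label{twelve}
\sum_{i<k}M_i\rho_i^\sigma((0,\ell/2])<12\quad\text{for both sides}.
\end{equation}
From the steps $j\le i<k$, discard those with $t_i-t_j<14$ and those with $\rho_i^\sigma((0,\ell/2])>1/2$ on some side. Their duration is at most $15+48$. At the other steps, \eqref{upper} and \eqref{both} give $\rho_i^\sigma([\ell/2,144\ell])\ge0.4$ on both sides, and $M_i\le5\cdot2^{-1/\ell}\le6\ell^2$. So these steps are regular for $\min(1,144\ell)$ and $\theta=1/288$. By Proposition \ref{spread}, apart from a bounded duration, they satisfy $\rho_i^A((0,\ell/2])\ge c$. Now \eqref{twelve} gives $t_k-t_j\le C$. Thus the scale halves in bounded time, which is the first claim. In particular $t_\kappa\le C\log\log n$, and so $\eps t_\kappa=o(1)$.

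For $\ell_k\le x<1$, let $j$ be the last step with $\ell_j>x$. Then $\mu_k((0,x])\le4+2(t_k-t_j)\le C+C\log(x/\ell_k)$. For $x\ge1$ take $j=1$. For $x<\ell_k$ the mass is below $4$.

Part $(ii)$: Suppose that $z\le\ell_i$ and that $\mu_i((0,z])\le1/24$ on both sides. Summing over dyadic intervals, part $(i)$ gives $\int_{x>z}\mu_i(dx)/x\le C/z$. So $G_i(0)\le CM_i/z$, by Proposition \ref{renew}$(iii)$. Apply \eqref{close} to $f(r)=\min(r,x)$, and then use \eqref{omega} and $\E K\le3$. We get
\begin{equation}\label{small}
\rho_i((0,x])\le Cx/z+\eps,\qquad\omega_i((0,x])\le Cx/z+2\eps .
\end{equation}

We claim that, for a large constant $B$ and all $k$,
\begin{equation}\label{gap}
\mu_k((0,B^{-400}\ell_k])\le1/24\quad\text{on both sides}.
\end{equation}
Assume this for all earlier steps. Consider the disjoint intervals $(z/B,z]$ with $z=B^{-m}\ell_k$ and $1\le m\le400$. Their total mass under $\mu_k^N+\mu_k^A$ is below $8$, so we can fix one with mass below $1/48$. We show by induction on $j\le k$ that $\mu_j((0,z/B])\le1/48$ on both sides. If this holds for all $i<j$, then \eqref{small} applies at each such $i$ with $\max(z,B^{-400}\ell_i)$ in place of $z$. By part $(i)$,
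\[
\mu_j((0,z/B])\le\frac CB\sum_{i<k}M_i\min\Big(1,\frac{B^{400}\ell_k}{\ell_i}\Big)+2\eps t_\kappa\le\frac{C\log B}{B}+o(1),
\]
where $C$ does not depend on $B$. This is below $1/48$ for large $B$. Hence $\mu_k((0,z])\le1/24$, which proves \eqref{gap}. Now \eqref{small} gives the bounds for $\rho_k$ and $\omega_k$. Summing over steps and using part $(i)$ gives the bound for $\mu_k$.

Part $(iii)$: If $t_k-t_j\le3/2$, then $\mu_k((0,x])\le Cx/\ell_j+o(1)+3$. This is below $4$ for $x=c\ell_j$, so $\ell_k\ge c\ell_j$. Iterating gives the first claim. For the second, use \eqref{both} with $14\le t_k-t_j\le15$.

Part $(iv)$: If $\kappa=\bar k$, then $nM_\kappa\le nt_\kappa/(\bar k-1)<L$. So $nM_\kappa<L$ in either case. Proposition \ref{renew}$(iii)$ and \eqref{gap} give $M_\kappa\ge ce^{-C/\ell_\kappa}$, and hence $\ell_\kappa\le C/\log n$. The rest follows from parts $(i)$ and $(iii)$ with $j=1$.
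\end{proof}

To find the constant in $t_\kappa\asymp\log\log n$, we need the shape of the distribution of residuals. For $t_k\ge15$, define $\lambda_k^\sigma$ by
\begin{equation}\label{lambda}
\int e^{-\lambda_k^\sigma x}\mu_k^\sigma(dx)=1 .
\end{equation}
Proposition \ref{scale}$(ii)$ and $(iii)$ give $\lambda_k^\sigma\asymp1/\ell_k$.

We use the following theorem of \cite{LR}. Let $\mu$ be a $\sigma$-finite measure on $(0,\infty)$. Let $q\ge0$ be locally integrable and not almost everywhere zero, with $q(y)=\int q(y+x)\mu(dx)$ for all $y\ge0$. Then $q(y)=p(y)e^{-\lambda y}$ almost everywhere, for some real $\lambda$ and some $p$ that has every point of the support of $\mu$ as a period.

\begin{Proposition}\label{expo}
Take any sequence of market sizes $n\to\infty$, profiles in $\Omega$ and steps $k\le\kappa$ with $t_k\to\infty$. On each side, the image of $\rho_k^\sigma$ under $x\mapsto\lambda_k^\sigma x$ converges weakly to $xe^{-x}dx$.
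\end{Proposition}

\begin{proof}
Put $\ell=\ell_k$, which tends to $0$. By Propositions \ref{renew}$(ii)$ and \ref{scale}$(iii)$,
\begin{equation}\label{tail}
Q_k(y)\le Ce^{-cy/\ell_k}M_k\qquad(y\ge0).
\end{equation}
Divide all sizes by $\ell$. By \eqref{upper} and Proposition \ref{scale}, we may pass to a subsequence along which $\rho_k$ converges weakly to a probability measure $\rho$ on $(0,\infty)$, $\mu_k$ converges vaguely on $[0,\infty)$ to a measure $\mu$ with no atom at $0$, and $\ell\lambda_k\to\lambda\in(0,\infty)$. By \eqref{close}, $Q_k(\ell y)/M_k$ converges uniformly to the continuous function
\[
q(y)=\int(1-y/x)^+\rho(dx).
\]
The measures $\mu_k$ grow at most logarithmically. So $\int e^{-\lambda x}\mu(dx)=1$ and, by \eqref{tail},
\[
\frac1{M_k}\int Q_k(\ell y+x)\mu_k(dx)\to\int q(y+x)\mu(dx).
\]

Apply Proposition \ref{renew}$(i)$ to $f(r)=(r-\ell y)^+$. Let $j$ be the first step with $t_j\ge t_k/2$. For the jumps after Step $j$, Proposition \ref{good}$(ii)$ gives $\Pr(Z=0)=1-o(1)$. The other jumps contribute at most
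\[
CM_k\int e^{-cx/\ell}\mu_j(dx)\le CM_k(\ell/\ell_j+o(1))=o(M_k).
\]
Hence $\E[S_kf(R_k)]/M_k\to\int q(y+x)\mu(dx)$.

Next we replace $S_k$ by $1$, using $1-S_k=R_k+(1-R_1)$. By \eqref{tail}, $\E(R_k^+)^2=o(M_k)$. On side $A$, we have $R_1=1$ whenever $R_k>0$. On side $N$, Proposition \ref{good}$(iii)$ gives, for each fixed $m$,
\[
\E[(1-R_1)R_k^+]\le\tfrac2mQ_k(0)+\E\big(1-\tfrac2m-S_k\big)^+\le\tfrac2mQ_k(0)+3\,m!\,Q_k(\tfrac1m).
\]
By \eqref{tail}, and since $m$ is arbitrary, the left side is $o(M_k)$. We conclude that
\[
q(y)=\int q(y+x)\mu(dx)\qquad(y\ge0).
\]

Suppose that $\mu$ has arbitrarily small positive points of support. Then the theorem of Lau and Rao, continuity and $q(0)=1$ make $q$ an exponential function. Its rate is $\lambda$, because $\int e^{-\lambda x}\mu(dx)=1$. Since $q''=\rho(dx)/x$, we get $\rho(dx)=\lambda^2xe^{-\lambda x}dx$, as required.

It remains to check the support. Consider the steps $i<k$ with $t_k-t_i\le4$, at which $\ell_i\asymp\ell$. By \eqref{upper} and Proposition \ref{scale}, there is a constant $C_1$ such that, for each small fixed $\theta$, all these steps are eventually regular for $C_1\ell$ and $\theta$. Proposition \ref{spread} applies to those with $t_k-t_i\le2$. By \eqref{omega}, $\mu_k^N((0,\theta C_1\ell])\ge c(\theta)/3$. As $\mu$ has no atom at $0$, this proves the proposition for side $N$. Applying that result at the steps $i$ bounds $\rho_i^N((0,\theta\ell])$ away from zero for each fixed $\theta$. By \eqref{omega}, the support condition then holds for side $A$ as well.
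\end{proof}

\section{Characterizing the average rank}

We can now determine the average rank of the PR rule. Once the residuals are exponential, \eqref{lambda} becomes a closed equation for their rates, which we compare with its linear solutions.

\begin{Theorem}
Let $\gamma=\log2-\frac12$. In the uniform market,
\[
\lim_{n\to\infty}\EE\left|\frac{\rk(\varphi^{pr})}{\log\log n}-\frac1\gamma\right|=0 .
\]
\end{Theorem}

\begin{proof}
By \eqref{rank}, $\rk(\varphi^{pr})=1+t_\kappa+\sum_{k\ge\kappa}M_k$.

\emph{\textbf{Part 1}: the equation for the rates.} Work on $\Omega$. Put $\zeta_k^\sigma=\log\lambda_k^\sigma$ and $F(z)=(1+e^z)^{-2}$. Then
\[
\int_0^\infty e^{-\lambda x}\,\tilde\lambda^2xe^{-\tilde\lambda x}dx=F(\log\lambda-\log\tilde\lambda),\qquad
\int_0^\infty F(z)dz=\int_0^1\frac{w\,dw}{(1+w)^2}=\gamma .
\]
Substitute $\mu_k^\sigma=\sum_{j<k}M_j\omega_j^\sigma$ in \eqref{lambda}. By Proposition \ref{scale}$(i)$ and $(ii)$, the steps with $t_k-t_j>W$ contribute at most $Ce^{-cW}+o(1)$. By \eqref{omega} and Proposition \ref{good}$(ii)$, the measures $\omega_j^\sigma$ and $\rho_j^{\sigma'}$ differ by at most $C/t_j+o(1)$ in total variation. So Proposition \ref{expo} gives the following. For each $\eta>0$, if $W$, then $t^\circ\ge W+15$, and then $n$ are large enough, we have
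\begin{equation}\label{wave}
\Big|\sum_{j:\,0<t_k-t_j\le W}M_jF(\zeta_k^\sigma-\zeta_j^{\sigma'})-1\Big|\le\eta
\end{equation}
for both sides and all $k\le\kappa$ with $t_k\ge t^\circ$.

\emph{\textbf{Part 2}: the value of $t_\kappa$.} Let $\gamma'>\gamma$ and $\eta<1-\gamma/\gamma'$. Choose $(\sigma,k)$ to maximize $\zeta_k^\sigma-\gamma't_k$ over both sides and all $k\le\kappa$ with $t_k\ge15$. If $t_k\ge t^\circ$, then $\zeta_k^\sigma-\zeta_j^{\sigma'}\ge\gamma'(t_k-t_j)$ for every $j$ in \eqref{wave}. Since $F$ decreases, the sum is at most $\int_0^\infty F(\gamma't)dt=\gamma/\gamma'<1-\eta$, a contradiction. So $t_k<t^\circ$, and the maximum is bounded independently of $n$ by Proposition \ref{scale}$(iii)$. Hence $\zeta_\kappa^\sigma\le\gamma't_\kappa+O(1)$ on both sides.

Now let $0<\gamma'<\gamma$ and $1+\eta<\gamma/\gamma'$, and take a minimizer instead. If $t_k\ge t^\circ$, then every $j$ in \eqref{wave} has $M_j\le\beta_j/n\le18/(t^\circ-W)$. The sum is then at least
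\[
\int_0^{W-1}F\Big(\gamma'\Big(t+\frac{18}{t^\circ-W}\Big)\Big)dt,
\]
which exceeds $1+\eta$ for large $W$ and $t^\circ$. As before, we get $\zeta_\kappa^\sigma\ge\gamma't_\kappa-O(1)$.

By Proposition \ref{scale}$(iv)$, $\zeta_\kappa^\sigma=\log\log n+O(1)$. Therefore $t_\kappa=(1/\gamma+o(1))\log\log n$, uniformly on $\Omega$. Outside $\Omega$, Propositions \ref{end} and \ref{good} and the Cauchy--Schwarz inequality give $\EE[t_\kappa;\Omega^c]=O(1)$.

\emph{\textbf{Part 3}: the last steps.} Put $\delta=(\log\log n)^{-4}$. Let $X^\sigma$ members of side $\sigma$ have residual above $\delta$ after Step $\kappa$. On $\Omega$, for $x\in[\delta/2,\delta]$, we have $U_\kappa(x)\ge X^\sigma$. By \eqref{tail} and Proposition \ref{scale}$(iv)$, we also have
\[
nG_\kappa(x)\le\frac{4n}{\delta}Q_\kappa(\delta/4)\le e^{-c\delta\log n}.
\]
The definition of $\psi$ then gives $D^\sigma_\kappa\ge c\delta^2X^\sigma\log n$. So $\EE[X^\sigma;\Omega]\le C/\delta^2$, by Proposition \ref{track}.

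Apply Proposition \ref{end} with $\tau=\kappa$. On $\Omega$ its first term is $O(1)$, since $nM_\kappa<L$. The expectation of its second term over $\Omega$ is $O(\log(1/\delta))$, by Jensen's inequality. Outside $\Omega$ the whole bound is $O(\log n)$, and $\PP(\Omega^c)=O(\log^{-2}n)$. Hence $\EE\sum_{k\ge\kappa}M_k=O(\log\log\log n)$, which completes the proof.
\end{proof}

The PR rule divides each contested object equally. The next result says that no other division, however it depends on the past, improves the order of the average rank.

\begin{Theorem}
There are constants $c>0$ and $n_0$ such that, in the uniform market with $n\ge n_0$, every stepwise sd-rank-fair rule $\varphi$ satisfies $\EE\rk(\varphi)\ge c\log\log n$.
\end{Theorem}

\begin{proof}
We use the comparison variables of Section 5, with full offers on side $N$. Write $\widehat G_k$ for the function $G^N_k$ obtained with lone offers.

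At Step $k+1$, the expected number of active objects with exactly one applicant is at least $u\alpha_k\beta_k/3$. Each such meeting makes an agent or an object inactive, so there are at most $2n$ in all. Hence $\EE\sum_{k<\bar k}u_k^2\alpha_k\beta_k\le12$. So, with probability at least $1/2$, this sum is at most $48$, the event $\Omega_1$ holds, and the quantities in Proposition \ref{track}$(ii)$ for objects, lone offers and full offers stay below $\log^3n$ up to Step $\bar k$. We show that then $\rk(\varphi)\ge c\log\log n$.

Let $Z$ and $\widehat Z$ be the jumps of Step $k+1$ for full and lone offers. For $f\ge0$,
\[
\E f(x+\widehat Z)\le\E f(x+Z)+u^2\alpha_k\beta_kf(x)\le(1+3u^2\alpha_k\beta_k)\E f(x+Z).
\]
Thus $\widehat G_k\le e^{144}G_k^N$. Put $\delta=1/\log n$. Since $\psi(a,b)\ge(\sqrt a-\sqrt b)^2$, on both sides
\begin{equation}\label{onesided}
nQ_k(0)\le2nM_k+2\log^3n,\qquad\int_0^\delta U_k(x)dx\le C\delta nG_k(0)+2\log^3n .
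\end{equation}

Let $\tau$ be the first step $k\ge1$ with $nM_k<\log^4n$ or $k=\bar k$. Put
\[
v_k=\frac1{n\delta}\sum_\sigma\int_0^\delta U_k^\sigma(x)dx,\qquad V_k=1+\sum_{j=1}^{k-1}v_j .
\]
The jumps of $R_k^\sigma$ satisfy $\sum_Z\E\min(Z/\delta,1)\le2V_k$. So $\mu_k((0,\delta])\le2\delta V_k$ and $\int_{x>\delta}\mu_k(dx)/x\le2V_k$. If $k<\tau$ and $V_k\le\sqrt{\log n}$, then Proposition \ref{renew}$(iii)$ and \eqref{onesided} give $v_k\le CV_kM_k$. Hence $V_{k+1}\le V_ke^{CM_k}$. There are two cases.

\textbf{Case} $(i)$: $V_k>\sqrt{\log n}$ for some $k\le\tau$. At the first such step, $\sqrt{\log n}\le e^{C\rk(\varphi)}$, as required.

\textbf{Case} $(ii)$: $V_\tau\le\sqrt{\log n}$. Proposition \ref{renew}$(iii)$ gives $Q_\tau^A(0)\ge e^{-4\sqrt{\log n}}/10$, so $M_\tau\ge n^{-o(1)}$ by \eqref{onesided}. Then $\tau=\bar k$, and $\rk(\varphi)\ge\bar kM_\tau\ge n^{1-o(1)}$.
\end{proof}

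\section{Final remarks}

In uniform markets, the logarithmic average rank of immediate acceptance is not forced by favoring higher ranks. The PR rule keeps that principle and attains order $\log\log n$, the best order available to a stepwise sd-rank-fair rule. The ratio of the expected average ranks of the RIA and PR rules tends to infinity. In this sense the loss that \cite{CHJ} suspected is unbounded.

The results are asymptotic. Since $1/\gamma\approx5.18$ and we do not determine lower-order terms, Theorem 1 does not compare the two rules at any given market size. We also leave open whether another stepwise sd-rank-fair rule has a smaller constant, and what happens with larger quotas or correlated preferences. Table 1 collects the comparison.

\begin{table}[ht]
\caption{Expected Average Rank in the Uniform Market}
\begin{center}
\begin{tabular}{lll}
\hline
Rule & Expected average rank & Source\\
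\hline
Random serial dictatorship & $\sim\log n$ & \cite{Knuth}\\
RIA & $\sim\log n$ & \cite{Ortega}\\
PR & $\sim(\log\log n)/(\log2-\frac12)$ & Theorem 1\\
Any stepwise sd-rank-fair rule & $\ge c\log\log n$ & Theorem 2\\
Rank-minimizing & bounded & \cite{Nikzad}\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{thebibliography}{99}

\bibitem[Abdulkadiro\u{g}lu and S\"onmez(2003)]{AS}
Abdulkadiro\u{g}lu, A. and S\"onmez, T. (2003). School choice: A mechanism design approach. \emph{American Economic Review}, 93, 729--747.

\bibitem[Ben-Naim and Krapivsky(1995)]{BK}
Ben-Naim, E. and Krapivsky, P. L. (1995). Kinetics of aggregation-annihilation processes. arXiv:cond-mat/9507031.

\bibitem[Bogomolnaia(2015)]{Bog}
Bogomolnaia, A. (2015). Random assignment: Redefining the serial rule. \emph{Journal of Economic Theory}, 158, 308--318.

\bibitem[Boucheron et al.(2013)]{BLM}
Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

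\bibitem[Chen et al.(2021)]{CHJ}
Chen, Y., Harless, P. and Jiao, Z. (2021). The probabilistic rank random assignment rule and its axiomatic characterization. arXiv preprint, April 2021.

\bibitem[Dubhashi and Ranjan(1998)]{DR}
Dubhashi, D. and Ranjan, D. (1998). Balls and bins: A study in negative dependence. \emph{Random Structures and Algorithms}, 13, 99--124.

\bibitem[Featherstone and Niederle(2016)]{FN}
Featherstone, C. R. and Niederle, M. (2016). Boston versus deferred acceptance in an interim setting: An experimental investigation. \emph{Games and Economic Behavior}, 100, 353--375.

\bibitem[Guo et al.(2023)]{Guo}
Guo, X., Sikdar, S., Xia, L., Cao, Y. and Wang, H. (2023). Favoring eagerness for remaining items: Designing efficient, fair, and strategyproof mechanisms. \emph{Journal of Artificial Intelligence Research}, 76. arXiv:2109.08856.

\bibitem[Knuth(1996)]{Knuth}
Knuth, D. E. (1996). An exact analysis of stable allocation. \emph{Journal of Algorithms}, 20, 431--442.

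\bibitem[Kojima and \"Unver(2014)]{KU}
Kojima, F. and \"Unver, M. U. (2014). The ``Boston'' school-choice mechanism: An axiomatic approach. \emph{Economic Theory}, 55, 515--544.

\bibitem[Lau and Rao(1982)]{LR}
Lau, K.-S. and Rao, C. R. (1982). Integrated Cauchy functional equation and characterizations of the exponential law. \emph{Sankhy\=a A}, 44, 72--90.

\bibitem[Nikzad(2022)]{Nikzad}
Nikzad, A. (2022). Rank-optimal assignments in uniform markets. \emph{Theoretical Economics}, 17, 25--55.

\bibitem[Ortega(2026)]{Ortega}
Ortega, J. (2026). Asymptotic equivalence of immediate and deferred acceptance. arXiv:2607.24970.

\bibitem[Ortega and Klein(2023)]{OK}
Ortega, J. and Klein, T. (2023). The cost of strategy-proofness in school choice. \emph{Games and Economic Behavior}, 141, 515--528.

\bibitem[Pittel(1989)]{Pittel}
Pittel, B. (1989). The average number of stable matchings. \emph{SIAM Journal on Discrete Mathematics}, 2, 530--549.

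\bibitem[Pritchard and Wilson(2023)]{PW}
Pritchard, G. and Wilson, M. C. (2023). Asymptotic welfare performance of Boston assignment algorithms. \emph{Stochastic Systems}, 13, 247--270.

\bibitem[Ramezanian and Feizi(2021)]{RF}
Ramezanian, R. and Feizi, M. (2021). Ex-post favoring ranks: A fairness notion for the random assignment problem. \emph{Review of Economic Design}, 25, 157--176.

\bibitem[Wilson(1972)]{Wilson}
Wilson, L. B. (1972). An analysis of the stable marriage assignment algorithm. \emph{BIT}, 12, 569--575.

\end{thebibliography}
\end{document}
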